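\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\tr}{tr}

\title{When Dimension Alone Locates a Change in a Correlation Matrix:\\ A Sharp Criterion for Rotation-Invariant Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which changes in a correlation matrix can be detected, and located exactly, when the dimension $p$ grows and the sample size stays fixed. The observations are independent and centered, and no fixed number of principal components carries almost all of their variance. For multivariate $t$ and similar elliptical data, we show that a rotation-invariant method can succeed at some fixed sample size if and only if $e_k(R_1R_2)/e_k((R_1+R_2)^2)\to0$ for some $k$. Here $R_1$ and $R_2$ are the two correlation matrices, and $e_k$ is the $k$th elementary symmetric polynomial of the eigenvalues. An exact signflip test and a linear-time estimator achieve this without knowing either matrix. For each such pair of matrices, the estimator attains the error probability of the best invariant rule that knows the pair, raised to the power $1-\epsilon$ and up to a dimension-free constant, using $O(1/\epsilon)$ times as many observations. Exact recovery extends to non-Gaussian data under a bounded-density condition. In the case $k=1$, two observations after the change suffice, and one in general does not.

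\medskip\noindent
\textbf{MSC:} Primary 62H15; secondary 62H25, 62C20.\\
\textbf{Keywords:} Change point detection; change point estimation; correlation matrix; Gram matrix; high dimension and low sample size.
\end{abstract}

\section{Introduction}

Changes in dependence are of interest in finance, genomics and signal processing. In these fields the number of variables $p$ is often very large, while only a few observations are available after the event to be dated. It is therefore important to know whether additional variables can take the place of additional time points.

For fixed $p$, tests for a constant correlation matrix are well developed \cite{Wied}. In high dimensions, covariance changes have been studied through entrywise screening \cite{DPY} and through operator norms \cite{WYR,Moen}. In these results a large $p$ is a cost that the sample size $T$ or the signal must pay for. Li and Gao \cite{LG} proposed a signflip test (SPAD) and a screened CUSUM estimator (SPACE) for correlation matrices, and reported the opposite behavior in simulations. Their methods improved with $p$, tolerated Student-$t$ data and, with synthetic oversampling, handled changes close to the end of the sample. Their theory does not explain this, since its error bound grows with $p$ at a given threshold. The gain also levels off: in their Table 3, Case 6, the standard deviation of the estimate is about three time points at both $p=50$ and $p=500$. Their findings raise the questions of which correlation changes benefit from dimension, and by how much.

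Two lines of work give partial answers. With $T$ fixed, changes in the mean or scale can be located as $p\to\infty$ \cite{Bai,GDRG}. A change in correlation alters neither, and under weak dependence the usual energy and kernel tests are inconsistent against it \cite{ZS}. In factor models, exact dating was established in \cite{BHS,DBH}. The closest result to ours is that of Duan, Bai and Han \cite{DBH}, who showed that a log-determinant criterion finds the exact date when the span of the loadings changes. They allow serial dependence, which we do not. However, they require pervasive factors, a sample size that grows with $p$, and a change in the interior of the sample. To our knowledge, no necessary and sufficient condition is known for general correlation matrices, and neither is the best error probability.

This paper answers both questions for rotation-invariant methods, that is, methods that use the data through their Gram matrix. The class includes all procedures based on Euclidean distances, radial kernels or sample covariance eigenvalues. We assume neither sparsity nor a factor structure, only that the variance is not concentrated in finitely many directions. For independent centered elliptical data with a random scale, such as multivariate $t$ data, we identify an explicit index $\gamma_n$ of the pair $(R_1,R_2)$ with the following properties.
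\begin{itemize}
\item With about $n$ observations on each side of the change, every invariant estimator misses one of two adjacent dates with probability at least $c\gamma_n^{1/2}$, even if it knows both matrices.
\item With at least $46n/\epsilon$ observations on each side, a simple estimator that knows neither matrix misses the date with probability at most $C\gamma_n^{(1-\epsilon)/2}$.
\item Consistent invariant detection and exact invariant location are possible at some fixed $T$ under the same condition, namely $\gamma_n\to0$ for some $n$. This is equivalent to the condition in the abstract.
\end{itemize}
The constants may depend on $n$ and $\epsilon$, but not on $p$ or $T$. The upper bound also holds, with a smaller exponent, for non-Gaussian innovations with two moments and bounded densities of projections. When $h$ new factors of strength $\lambda\ge\sqrt p$ appear, $\gamma_n^{1/2}$ is of order $(\sqrt p/\lambda)^h$. When $R_1=I_p$, the condition reduces to $\|R_2\|_F^2/p\to\infty$, however slowly.

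Several ideas come from earlier work. The fixed-$T$ viewpoint is that of \cite{HMN}, and inner products between observations are used to compare covariance matrices in \cite{LC}. The link between singular scatter matrices and exact dating is from \cite{DBH}. Our dimension reduction resembles randomized range finding \cite{HMT}. Comparison with an informed invariant rule that has fewer observations follows \cite{ADJ}.

Section 2 presents the model, the test and the limit of detection. Section 3 contains the estimator and the main theorems. Section 4 treats the extreme tail, Section 5 evaluates the rates in specific models, and Section 6 concludes. The proofs are in the Appendix.

\section{Detection of Change Point}

We observe $y_1,\ldots,y_T\in\mathbb R^p$ with
\begin{equation}\label{model}
y_t=\sigma_tR_{a(t)}^{1/2}z_t,\qquad a(t)=\begin{cases}1,&t\le t_0,\\2,&t>t_0.\end{cases}
\end{equation}
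The correlation matrices $R_1,R_2$ are positive definite and unknown. The vectors $z_t$ are independent, identically distributed within each regime, and satisfy $\E z_t=0$ and $\E z_tz_t'=I_p$. The scales $\sigma_t>0$ are arbitrary and may be random. The testing problem is
\[
H_0:\ t_0=T\qquad\text{versus}\qquad H_1:\ t_0<T.
\]
A test or estimator is called \emph{invariant} if it is a possibly randomized function of the Gram matrix $(y_s'y_t)_{s,t\le T}$. We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $R=R_1+R_2$.

Fix integers $n\ge1$ and $N\ge2n$, put $d=2n$ and $m=n+N$, and let $T\ge2m$. The first $n$ and the last $n$ observations serve as \emph{landmarks}. Every other observation is reduced to its $d$ inner products with them:
\begin{equation}\label{features}
v_t=\sqrt p\,y_t/|y_t|,\qquad X=(v_1,\ldots,v_n,v_{T-n+1},\ldots,v_T),\qquad w_t=X'v_t.
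\end{equation}
The next $N$ observations from each end are the \emph{training} observations. They give two scatter matrices, whose volumes we compare:
\begin{equation}\label{scatter}
\begin{gathered}
S_1=\sum_{i=1}^Nw_{n+i}w_{n+i}',\qquad S_2=\sum_{i=1}^Nw_{T-m+i}w_{T-m+i}',\\
\hat g_a=\frac{\det S_a}{\det(S_1+S_2)},\qquad \hat g=\min(\hat g_1,\hat g_2).
\end{gathered}
\end{equation}
A small $\hat g$ means that one regime occupies a small part of the volume occupied by both. We calibrate it by signflips and call the resulting procedure landmark volume detection (LVD).

\begin{center}
\begin{tabular}{rp{0.84\textwidth}}
\hline
\multicolumn{2}{l}{\textbf{Algorithm 1}: Landmark Volume Detection}\\
\hline
&\textbf{Input}: the data and the integers $n,N$. \textbf{Output}: a $p$-value $\pi$.\\
1&Compute $\hat g$ from \eqref{features} and \eqref{scatter}.\\
2&For each $s\in\{-1,1\}^N$, exchange $w_{n+i}$ and $w_{T-m+i}$ whenever $s_i=-1$, and let $\hat g(s)$ be the recomputed statistic.\\
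3&Return $\pi=2^{-N}\#\{s:\hat g(s)\le\hat g\}$.\\
\hline
\end{tabular}
\end{center}

To describe the population version of $\hat g$, let $G$ be a $p\times2n$ matrix with independent centered columns, $n$ with covariance $R_1$ and $n$ with covariance $R_2$. For $A\succeq0$, put $D_n(A)=\E\det(G'AG)$. This number depends only on $A,R_1,R_2$. It equals $(n!)^2$ times the coefficient of $(st)^n$ in $\det\{I_p+A(sR_1+tR_2)\}$. For example, $D_1(A)=\tr(AR_1)\tr(AR_2)-\tr(AR_1AR_2)$. Let $e_k(A)$ be the $k$th elementary symmetric polynomial of the eigenvalues of $A$. Our two indices are
\begin{equation}\label{indices}
\gamma_n=\frac{\min\{D_n(R_1),D_n(R_2)\}}{D_n(R)},\qquad\qquad \omega_k=\frac{e_k(R_1R_2)}{e_k(R^2)}.
\end{equation}
Both lie in $(0,1]$. The first gives the rates, and the second is easier to check. By Lemma \ref{L:index},
\[
\omega_{2n}^{3/2}\le\gamma_n\le C_n\,\omega_k^{1/2}\qquad(1\le k\le n).
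\]

We use the following assumptions. In statements about $p\to\infty$, the quantities $q,K,\ell,\kappa,f$ do not depend on $p$.

\begin{assumption}\label{A1}
There are $q\ge2$ and $K\ge1$ such that $\E|u'z_t|^q\le K^q$ for every unit vector $u$, and $U'z_t$ has a density bounded by $K^j$ for every $p\times j$ matrix $U$ with orthonormal columns.
\end{assumption}

\begin{assumption}\label{A2}
For an integer $\ell$ and some $\kappa>0$, the decreasingly ordered eigenvalues satisfy $\sum_{j\ge\ell}\lambda_j(R_a)\ge\kappa p$ for $a=1,2$.
\end{assumption}

\begin{assumption}\label{A3}
The $z_t$ are standard normal. The $\sigma_t$ are i.i.d., independent of the $z_t$, and have a density $f$ that is continuous and positive on $(0,\infty)$.
\end{assumption}

Assumption \ref{A1} holds for Gaussian vectors with every $q$. It also holds for independent coordinates with bounded $q$th moments and bounded densities, by Rosenthal's inequality and \cite{RV}. Assumption \ref{A2} holds for every fixed $\ell$ and large $p$ if each matrix has either its smallest eigenvalue bounded below or its largest eigenvalue bounded above. Assumption \ref{A3} is needed only for lower bounds. It covers every multivariate $t$ distribution.

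The first theorem gives the size and power of LVD.

\begin{theorem}\label{T:test}
Fix $n$ and $N\ge2n$. Let Assumption \ref{A1} hold, and let Assumption \ref{A2} hold with $\ell>2n$.
\begin{enumerate}
\item[(a)] Under $H_0$, $\PP(\pi\le\alpha)\le\alpha$ for every $\alpha\in[0,1]$. Moreover $1/\hat g=O_P(1)$ as $p\to\infty$.
\item[(b)] If $m\le t_0\le T-m$, then $\hat g=O_P(\gamma_n)$. If in addition $\gamma_n\to0$, then
\[
\PP\Big\{\pi\le2^{1-N}\sum_{j<2n}\binom Nj\Big\}\to1.
\]
\end{enumerate}
\end{theorem}

With $n=1$ and $N=9$, the bound on $\pi$ is $10/256$. Ten observations on each side thus give a $5\%$ test whose power tends to one whenever $\tr(R_1R_2)=o(\tr R^2)$. The next theorem is a converse.

\begin{theorem}\label{T:testlower}
Fix $T$ and $1\le t_0<T$. Let Assumption \ref{A3} hold, and let Assumption \ref{A2} hold with $\ell>2T$. If $\gamma_T\not\to0$, then no sequence of invariant tests of $H_0$ against a change at $t_0$ has both error probabilities tending to zero. This holds even if the tests depend on $R_1,R_2,t_0$ and $f$.
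\end{theorem}

\section{Estimation of Change Point Location}

To locate the change, we take the regime with the smaller volume and ask of each remaining observation whether it lies in an enlargement of that regime's ellipsoid. A CUSUM of the resulting labels gives the landmark volume estimator (LVE). Its cost is $O(npT)$.

\begin{center}
\begin{tabular}{rp{0.84\textwidth}}
\hline
\multicolumn{2}{l}{\textbf{Algorithm 2}: Landmark Volume Estimator}\\
\hline
&\textbf{Input}: the data, the integers $n,N$, and $\nu>0$. \textbf{Output}: the estimate $\hat t$.\\
1&Compute \eqref{features} and \eqref{scatter}, and choose $\hat a\in\{1,2\}$ with $\hat g_{\hat a}=\hat g$.\\
2&For $m<t\le T-m$, set $L_t=\hat a$ if $w_t'S_{\hat a}^{-1}w_t\le\hat g^{-1/\nu}$, and $L_t=3-\hat a$ otherwise.\\
3&Return a maximizer $\hat t$ of $\sum_{m<s\le t}(3-2L_s)$ over $m\le t\le T-m$.\\
\hline
\end{tabular}
\end{center}

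The following theorem bounds the probability that LVE is wrong by even one time point.

\begin{theorem}\label{T:upper}
Let Assumption \ref{A1} hold, and let Assumption \ref{A2} hold with $\ell>\max(q,2n)$. Take $N\ge q+4n$ and $\nu=8n+q/4$. Then for all $T$ and all $m\le t_0\le T-m$,
\[
\PP(\hat t\ne t_0)\le C\gamma_n^{\theta},\qquad\theta=\frac{q}{2q+80n},
\]
where $C$ depends only on $n,N,q,K,\ell,\kappa$.
\end{theorem}

The exponent approaches $1/2$ as $q$ grows. The next theorem gives a lower bound with exponent $1/2$ for each individual pair of matrices. We write $\PP_t$ for the law of the data when $t_0=t$.

\begin{theorem}\label{T:lower}
Let Assumption \ref{A3} hold, and let Assumption \ref{A2} hold with $\ell>2n$. Suppose that $1\le t\le n$ and $1\le T-t-1\le n$. Then every invariant estimator $\tilde t$, which may depend on $R_1,R_2,t$ and $f$, satisfies
\[
\PP_t(\tilde t\ne t)+\PP_{t+1}(\tilde t\ne t+1)\ge c\gamma_n^{1/2},
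\]
where $c>0$ depends only on $n,\kappa,f$.
\end{theorem}

Let $\mathcal E_n(R_1,R_2)$ be the infimum of this sum over invariant estimators when $t=n$ and $T=2n+1$. It is the error of an invariant oracle that knows both matrices and has only two dates to choose from. Taking $q=40n/\epsilon$ and $N=\lceil q\rceil+4n$ in Theorem \ref{T:upper} gives $\theta\ge(1-\epsilon)/2$ and $m\le46n/\epsilon$, and hence the following comparison.

\begin{corollary}\label{C:oracle}
Let $0<\epsilon<1$, let Assumption \ref{A3} hold, and let Assumption \ref{A2} hold with $\ell>40n/\epsilon$. If $\min(t_0,T-t_0)\ge46n/\epsilon$, then LVE with these parameters satisfies
\[
\PP(\hat t\ne t_0)\le C\,\mathcal E_n(R_1,R_2)^{1-\epsilon},
\]
where $C$ depends only on $n,\epsilon,\ell,\kappa,f$.
\end{corollary}

We can now state exactly when dimension replaces time.

\begin{theorem}\label{T:iff}
Consider a sequence of pairs $(R_1,R_2)$ with $p\to\infty$. Let Assumption \ref{A3} hold. Suppose that for every fixed $\ell$, Assumption \ref{A2} holds for large $p$ with some $\kappa=\kappa(\ell)>0$. The following are equivalent.
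\begin{enumerate}
\item[(i)] $\omega_k\to0$ for some fixed $k$.
\item[(ii)] $\gamma_n\to0$ for some fixed $n$.
\item[(iii)] For some fixed $T$ and $1\le t\le T-2$, there are invariant estimators with $\PP_t(\tilde t\ne t)\to0$ and $\PP_{t+1}(\tilde t\ne t+1)\to0$.
\item[(iv)] For some fixed $T$ and $1\le t_0<T$, there are invariant tests of $H_0$ against a change at $t_0$ whose two error probabilities tend to zero.
\end{enumerate}
If (i) holds and $n\ge k$ is fixed, then LVE with $N=4n+2$ and $\nu=8n+1/2$ satisfies $\PP(\hat t=t_0)\to1$, uniformly over $T$ and $t_0$ with $\min(t_0,T-t_0)\ge5n+2$. For this last statement, Assumption \ref{A1} with $q=2$ may replace Assumption \ref{A3}.
\end{theorem}

\begin{remark}
The oversampling method SMOTE, used in \cite{LG}, interpolates between Euclidean nearest neighbors. An invariant method preceded by SMOTE is again invariant, so the lower bounds apply to it. Methods that screen individual entries, such as SPACE, are not invariant. However, any method becomes invariant when it is applied to uniformly rotated data. The lower bounds therefore hold for all methods on average over the orientation of the coordinates.
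\end{remark}

\begin{remark}
Sections 2 and 3 use the unit diagonal only through $\tr R_a=p$. The results therefore cover variables with unknown unequal variances, with $R_a$ read as the covariance matrix rescaled to have trace $p$.
\end{remark}

\section{Change Point in the Extreme Tail}

When $\omega_1\to0$, Theorem \ref{T:iff} requires seven observations after the change. For fixed $T$, the training step can be removed. For $2\le t\le T-2$, let
\[
A(t)=\frac{\min_{1<s\le t}|v_s'v_1|}{\max_{t<s\le T}|v_s'v_1|},\qquad
B(t)=\frac{\min_{t<s<T}|v_s'v_T|}{\max_{1\le s\le t}|v_s'v_T|},
\]
and let $\check t$ maximize $\max\{A(t),B(t)\}$.

\begin{theorem}\label{T:tail}
\begin{enumerate}
\item[(a)] Fix $T$ and $2\le t_0\le T-2$. Let Assumption \ref{A1} hold, and let Assumption \ref{A2} hold with $\ell=3$. If $\omega_1\to0$, then $\PP(\check t=t_0)\to1$.
\item[(b)] Let $R_1=I_p$, $R_2\succeq\kappa_0I_p$ with $\kappa_0>0$, $\sigma_t=1$ and $q\ge2$. There are innovation laws for the two regimes, satisfying Assumption \ref{A1} with $K=K(q,\kappa_0)$, with the following property. For every $T\ge2$, any test that is unaffected by changing the signs of variables has power equal to its size against $t_0=T-1$.
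\end{enumerate}
\end{theorem}

The tests in (b) include all invariant tests, and also SPAD with or without SMOTE. The pre-change law in the proof is the entrywise signflip of the post-change law, which is the reference distribution used in \cite{LG}.

\section{Rates in Specific Models}

\subsection{Uncorrelated Baseline}
Let $R_1=I_p$, so that $\omega_1=p/(3p+\|R_2\|_F^2)$. Summing over ordered $k$-tuples of distinct eigenvalues gives $k!\,e_k(R^2)\le(\tr R^2)^k$ and, under Assumption \ref{A2} with $\ell=k$, $k!\,e_k(R_2)\ge(\kappa p)^k$. Hence $\omega_k\ge(\kappa\omega_1)^k$, and the condition of Theorem \ref{T:iff} becomes
\[
\frac1p\sum_{i,j}R_2(i,j)^2\to\infty.
\]
No dominant factor is needed. It is enough that the variables form blocks with correlation $1/2$ whose size tends to infinity, at any rate.

\subsection{Strong and Weak Factors}
Let $\Pi_1,\Pi_2$ be orthogonal projections of fixed ranks $r_1,r_2$. Suppose that $\Pi_1+\Pi_2$ has range $W$ of fixed dimension $r\ge1$, and that its nonzero eigenvalues are bounded below. Suppose also that, for some $1\le\lambda\le p$ and a constant $c_0>0$,
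\begin{equation}\label{factor}
c_0(I_p+\lambda\Pi_a)\preceq R_a\preceq c_0^{-1}(I_p+\lambda\Pi_a),\qquad a=1,2.
\end{equation}
This is an approximate factor model with factor strength $\lambda$ and correlated idiosyncratic terms. Put $h=r-\min(r_1,r_2)$.

\begin{proposition}\label{P:factor}
\begin{enumerate}
\item[(a)] For fixed $n\ge r$, as $p\to\infty$, $\gamma_n^{1/2}\asymp\min(1,\sqrt p/\lambda)^h$.
\item[(b)] Suppose in addition that each $R_a$ acts as a multiple of the identity on $W^\perp$, and let Assumption \ref{A3} hold. Then for large $p$, every estimator, invariant or not, satisfies $\PP_t(\tilde t\ne t)+\PP_{t+1}(\tilde t\ne t+1)\ge c\lambda^{-h/2}$ for all $T$ and $1\le t\le T-2$.
\end{enumerate}
\end{proposition}

Under Assumption \ref{A3}, exact invariant dating at some fixed $T$ is therefore possible if and only if $h\ge1$ and $\lambda/\sqrt p\to\infty$. This includes the range $\sqrt p\ll\lambda\ll p$, in which sample principal components at fixed $T$ fail to recover the loadings \cite{JM}. In the setting of (b) with $\lambda=p$, LVE attains the rate $p^{-h/2}$ up to an arbitrarily small loss in the exponent, and no estimator of any kind does better than $p^{-h/2}$.

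These results cover the estimation designs of \cite[Section 5.2]{LG}. Their Cases 6 and 7 have $\lambda=p$ and $h=1$, and Case 6 also satisfies the condition in (b). Case 8 has $h=3$, which gives the faster rate $p^{-3/2}$. In Case 9, $\tr(R_1R_2)=(p+1)/2$ and $\tr R^2\ge p^2/4$, so $\omega_1\to0$. Theorem \ref{T:tail}(a) applies to all four cases. By contrast, the rise of a common correlation from $0.5$ to $0.9$ in their Case 5 has $h=0$. Although every off-diagonal entry changes, no invariant method can date this change exactly from a fixed number of multivariate $t$ observations.

\section{Conclusion}

Under Assumptions \ref{A2} and \ref{A3}, the indices in \eqref{indices} determine whether a growing dimension allows invariant methods to detect and exactly locate a correlation change. They also determine the error probability, in the sense of Corollary \ref{C:oracle}. A few observations from each end of the sample are enough for the dimension reduction, and neither correlation matrix has to be estimated.

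Several restrictions remain. We treat one change, a known mean and independent innovations. The converse in Theorem \ref{T:iff} uses a random scale. For Gaussian data with constant scale, the norms $|y_t|$ carry further information, and only the sufficiency of our condition is proved. The constants have not been optimized, and their dependence on $n$ would matter for a theory in which $n$ grows with $p$.

\appendix
\section{Appendix: Proofs of Main Results}

The constants $c,C>0$ may change from line to line. They never depend on $p$, and they depend on the matrices only through the stated assumptions.

\subsection{Auxiliary results}

Let $G$ have independent centered columns with covariance matrices $B_1,\ldots,B_j$, and write $D(A;B_1,\ldots,B_j)=\E\det(G'AG)$ for $A\succeq0$. The determinant is the squared norm of the exterior product of the columns of $A^{1/2}G$. It is thus a nonnegative quadratic form in each column. Consequently $D$ depends only on the displayed matrices, is symmetric and multilinear in the $B_i$, and is nondecreasing in each $B_i$ and in $A$. The Cauchy--Binet formula gives
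\begin{equation}\label{CB}
D(A;B,\ldots,B)=j!\,e_j(AB).
\end{equation}
Taking $B=sR_1+tR_2$ yields the coefficient formula for $D_n$ in Section 2.

For a matrix $X$ of full column rank, define
\[
\Gamma_a=X'R_aX,\qquad\Gamma=\Gamma_1+\Gamma_2,\qquad g_a=\frac{\det\Gamma_a}{\det\Gamma},\qquad g=\min(g_1,g_2).
\]
The eigenvalues of $\Gamma^{-1/2}\Gamma_a\Gamma^{-1/2}$ lie in $(0,1)$ and have product $g_a$. By this fact and interlacing, for every $H$ of full column rank,
\begin{equation}\label{interlace}
g\Gamma\preceq\Gamma_a\preceq\Gamma,\qquad\det(H'\Gamma_aH)\ge g\det(H'\Gamma H).
\end{equation}
The quantities $g_a$, $\hat g_a$, $\hat g(s)$ and $w_t'S_a^{-1}w_t$ do not change when the columns of $X$ are rescaled. In analyzing the algorithms we may therefore take the landmarks to be the vectors $R_{a(t)}^{1/2}z_t$.

The first lemma is an elementary multilinear analogue of the Carbery--Wright inequality \cite{CW}.

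\begin{lemma}\label{L:multi}
Let $z_1,\ldots,z_j$ be independent innovations satisfying Assumption \ref{A1}. Let $F$ be a multilinear function of them with values in a Euclidean space, and let $s^2=\E|F|^2>0$. Then $\E|F|^q\le K^{jq}s^q$, and $\E|F|^{-b}\le C(j,b,K)s^{-b}$ for $0<b<1$.
\end{lemma}

\begin{proof}
For a nonzero linear map $A$, the ratio $|Az|^2/\|A\|_F^2$ is a convex combination of variables $(u_i'z)^2$ with unit vectors $u_i$. The density bound gives $\E|u_i'z|^{-b}\le1+2K/(1-b)$. Jensen's inequality for $x^{q/2}$ and $x^{-b/2}$ then proves the case $j=1$. In general, condition on $z_2,\ldots,z_j$ and write $F=Az_1$. The map $A$ is multilinear in the remaining vectors and $\E\|A\|_F^2=s^2$, so induction applies.
\end{proof}

\begin{lemma}\label{L:g}
Let $p\ge2n$, and let $X$ have independent columns $R_a^{1/2}z$, $n$ from each regime, under Assumption \ref{A1}. Then $X$ has full rank almost surely. For every $\delta>0$ there is $c=c(n,K,\delta)>0$ such that $\PP(c\gamma_n\le g\le\gamma_n/c)\ge1-\delta$. Moreover, $\E g^\theta\le C\gamma_n^\theta$ for $0<\theta<q/(2q+2)$.
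\end{lemma}

\begin{proof}
Write $\det\Gamma_a=|F_a|^2$ and $\det\Gamma=|F|^2$, where $F_a$ and $F$ are exterior products. They are multilinear in the innovations, with $\E|F_a|^2=D_n(R_a)>0$ and $\E|F|^2=D_n(R)$. The first two claims follow from Lemma \ref{L:multi} and Markov's inequality. For the last, let $a$ attain the minimum in \eqref{indices}, and put $b=2\theta q/(q-2\theta)<1$. H\"older's inequality and Lemma \ref{L:multi} give
\[
\E g^\theta\le\E\big(|F_a|^{2\theta}|F|^{-2\theta}\big)\le(\E|F_a|^q)^{2\theta/q}(\E|F|^{-b})^{2\theta/b}\le C\gamma_n^\theta.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:index}
If $p\ge2n$ and $1\le k\le n$, then $\omega_{2n}^{3/2}\le\gamma_n\le C_n\omega_k^{1/2}$.
\end{lemma}

\begin{proof}
G\r{a}rding's inequality \cite{Garding}, for the hyperbolic polynomial $e_d$, states the following. The symmetric multilinear form $M$ with $M(A,\ldots,A)=e_d(A)$ satisfies $M(A_1,\ldots,A_d)\ge\prod_ie_d(A_i)^{1/d}$ for positive definite $A_i$. With $d=2n$, this and \eqref{CB} give
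\[
D_n(R_a)\ge d!\,\{e_d(R_a^2)\,e_d(R_1R_2)\}^{1/2},\qquad a=1,2.
\]
The Cauchy--Schwarz inequality for the $d$th exterior powers gives $e_d(R_1R_2)^2\le e_d(R_1^2)e_d(R_2^2)$. Each factor on the right is at most $e_d(R^2)$, so $e_d(R_a^2)\ge\omega_d^2e_d(R^2)$. Since $D_n(R)\le d!\,e_d(R^2)$, the first inequality follows.

For the second, take $X$ Gaussian in Lemma \ref{L:g}. For $B=R_2$ and for $B=R$, there is a deterministic $2n\times k$ matrix $H$ such that $XH$ has independent $N(0,B)$ columns. In the first case $H$ selects columns, and in the second it adds columns from the two regimes in pairs. By Lemmas \ref{L:multi} and \ref{L:g}, with probability at least $1/2$ we have both $g\ge c\gamma_n$ and $\det(H'\Gamma H)\ge c\,e_k(RB)$. Taking expectations in \eqref{interlace} gives $e_k(R_aB)\ge c\gamma_ne_k(RB)$. Using this twice,
\[
e_k(R_1R_2)\ge c\gamma_ne_k(RR_2)=c\gamma_ne_k(R_2R)\ge c^2\gamma_n^2e_k(R^2).\qedhere
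\]
\end{proof}

\begin{lemma}\label{L:norm}
Let Assumptions \ref{A1} and \ref{A2} hold with $\ell>q$. Then $\xi_t=|R_{a(t)}^{1/2}z_t|/\sqrt p$ satisfies $\E\xi_t^q+\E\xi_t^{-q}\le C$.
\end{lemma}

\begin{proof}
The positive moment follows from Lemma \ref{L:multi} and $\E\xi_t^2=1$. For $i\le p/\ell$, let $P_i$ project on the eigenvectors of $R_{a(t)}$ with indices $(i-1)\ell+1,\ldots,i\ell$. Then $p\xi_t^2\ge\sum_i\lambda_{i\ell}|P_iz_t|^2$, and $\ell\sum_i\lambda_{i\ell}\ge\sum_{j\ge\ell}\lambda_j\ge\kappa p$. By Jensen's inequality,
\[
\E\xi_t^{-q}\le(\ell/\kappa)^{q/2}\max_i\E|P_iz_t|^{-q}.
\]
The right side is bounded because $P_iz_t$ has a bounded density in dimension $\ell>q$.
\end{proof}

\begin{lemma}\label{L:dom}
Let Assumptions \ref{A2} and \ref{A3} hold, and let $X$ be a fixed $p\times j$ matrix of rank $j<\ell$. Let $\mu_a$ be the law of $(X'y,|y|/\sqrt p)$ for $y=\sigma R_a^{1/2}z$. There is $c=c(j,\kappa,f)>0$ such that:
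\begin{enumerate}
\item[(a)] $\mu_a$ dominates $c(\det\Gamma_a)^{-1/2}$ times Lebesgue measure on $\{u:u'\Gamma_a^{-1}u\le1\}\times[2,3]$;
\item[(b)] the two error probabilities of any test between $\mu_1$ and $\mu_2$ sum to at least $cg^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $U=R_a^{1/2}X\Gamma_a^{-1/2}$ has orthonormal columns. Put
\[
u=X'y=\sigma\Gamma_a^{1/2}U'z,\qquad x=R_a^{1/2}(I_p-UU')z,\qquad b(u)=R_a^{1/2}U\Gamma_a^{-1/2}u.
\]
Then $y=b(u)+\sigma x$, and $x$ is independent of $(\sigma,u)$. Assumption \ref{A2} gives $\kappa p\le\E|x|^2\le p$, and $\E|x|^4\le3(\E|x|^2)^2$ because $x$ is Gaussian. By the Paley--Zygmund and Markov inequalities, the event $\kappa p/2\le|x|^2\le25p$ has probability at least $1/12-1/25$. Fix $x$ in this event.

Let $J=[1/5,4\sqrt{2/\kappa}]$. On $J\times\{u'\Gamma_a^{-1}u\le1\}$, the joint density of $(\sigma,u)$ is at least $c(\det\Gamma_a)^{-1/2}$. For such $u$ we have $|b(u)|\le\sqrt p$. The map $\sigma\mapsto|b(u)+\sigma x|/\sqrt p$ is therefore at most $2$ at the left end of $J$ and at least $3$ at the right end. It is also $5$-Lipschitz. Hence the preimage in $J$ of any Borel subset of $[2,3]$ has at least one fifth of the measure of that subset. Integrating over $u$ and $x$ proves (a).

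Both ellipsoids in (a) contain $\{u:u'(\Gamma_1^{-1}+\Gamma_2^{-1})u\le1\}$, whose volume is a constant times $(\det\Gamma_1\det\Gamma_2/\det\Gamma)^{1/2}$. Thus $\mu_1$ and $\mu_2$ dominate a common measure of mass at least
\[
c\Big(\frac{\det\Gamma_1\det\Gamma_2}{\det\Gamma\,\max_a\det\Gamma_a}\Big)^{1/2}=cg^{1/2},
\]
which proves (b).
\end{proof}

Finally, condition on the landmarks. For any other index $t$ in regime $a$,
\begin{equation}\label{white}
w_t=\Gamma_a^{1/2}\zeta_t/\xi_t,\qquad\zeta_t=\Gamma_a^{-1/2}X'R_a^{1/2}z_t.
\end{equation}
The pairs $(\zeta_t,\xi_t)$ are independent over $t$. Each $\zeta_t$ has identity covariance, a density bounded by $K^d$, and $\E|\zeta_t|^q\le C$.

\subsection{Proof of Theorem \ref{T:test}}

Under $H_0$ the $v_t$ are i.i.d. The exchanges in Algorithm 1 form a group that preserves their joint law, so $\pi$ is a valid randomization $p$-value.

Let $I$ be a set of at least $d$ training indices from one regime $a$. By \eqref{white},
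\[
\sum_{t\in I}w_tw_t'=\Gamma_a^{1/2}V_I\Gamma_a^{1/2},\qquad V_I=\sum_{t\in I}\zeta_t\zeta_t'/\xi_t^2.
\]
Given $X$, the determinant of $d$ of the vectors $\zeta_t$ is multilinear and has second moment $d!$. By Lemma \ref{L:multi}, its reciprocal is $O_P(1)$. Together with Lemma \ref{L:norm} for $q=2$, this shows that $V_I$ and $V_I^{-1}$ are $O_P(1)$. Hence $\hat g/g$ and $g/\hat g$ are $O_P(1)$.

Under $H_0$ this argument applies with $R_2$ replaced by $R_1$, in which case $g=2^{-d}$. This completes (a). Under the alternative, Lemma \ref{L:g} gives $\hat g=O_P(\gamma_n)$.

Now let $s$ have between $d$ and $N-d$ negative entries. Each exchanged scatter matrix contains at least $d$ terms from each regime. It therefore dominates $c_P\Gamma$ for some random $c_P$ with $1/c_P=O_P(1)$. Since $S_1+S_2\preceq O_P(1)\Gamma$, we get $1/\hat g(s)=O_P(1)$. If $\gamma_n\to0$, then with probability tending to one $\hat g(s)>\hat g$ for all such $s$. At most $2\sum_{j<d}\binom Nj$ other sign vectors remain. \qed

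\subsection{Proof of Theorem \ref{T:testlower}}

Pass to a subsequence on which $\gamma_T$ is bounded below. We allow any pattern of regimes $\mathbf a\in\{1,2\}^T$.

\textbf{Step 1: the off-diagonal entries.} Let $\mathcal H_{\mathbf a}$ be the law of the off-diagonal part $Y$ of the Gram matrix of the Gaussian vectors $R_{a_t}^{1/2}z_t$. Consider two patterns that differ only at $t$, and condition on the matrix $\tilde X$ of the other $T-1$ vectors. The remaining entries of $Y$ have law $N(0,\tilde X'R_1\tilde X)$ or $N(0,\tilde X'R_2\tilde X)$.

Complete $\tilde X$ with independent columns to a matrix $X$ with $T$ columns from each regime. By \eqref{interlace}, each of the two covariance matrices dominates $g$ times the other. Under either law, the absolute log-likelihood ratio is then at most $T\log(1/g)+\chi^2/g$, where $\chi^2$ is a chi-squared variable with $T-1$ degrees of freedom. This is $O_P(1)$ by Lemma \ref{L:g}, so the two laws are mutually contiguous. Changing one position at a time shows that all the $\mathcal H_{\mathbf a}$ are mutually contiguous.

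\textbf{Step 2: the norms.} Let $\mathcal P_{\mathbf a}$ be the law of $((y_s'y_t)_{s<t},(|y_t|/\sqrt p)_t)$. An invariant test is a function $\phi$ of this array with values in $[0,1]$, and we extend it measurably to all real arrays. For $0<\delta\le1$, let $\mathcal Q^\delta_{\mathbf a}$ be the law of $(\delta^2Y,(\rho_t)_t)$, where the $\rho_t$ are independent uniform variables on $[2,3]$.

We pass from $\mathcal P_{\mathbf a}$ to $\mathcal Q_{\mathbf a}^\delta$ by replacing the pairs $(y_t,|y_t|/\sqrt p)$ with $(\delta R_{a_t}^{1/2}z_t,\rho_t)$, one at a time. At one such step, condition on the other pairs. Let $\tilde X$ collect their vectors, and put $\tilde\Gamma=\tilde X'R_{a_t}\tilde X$. The new pair $(u,\rho_t)$, with $u=\delta\tilde X'R_{a_t}^{1/2}z_t$, has density at most $\delta^{-T}(\det\tilde\Gamma)^{-1/2}$. The event $u'\tilde\Gamma^{-1}u>1$ has probability $\tau(\delta)=\PP(\chi^2>\delta^{-2})$. Lemma \ref{L:dom}(a) therefore gives
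\[
\E_{\rm new}\phi\le C\delta^{-T}\E_{\rm old}\phi+\tau(\delta),
\]
where we may take $C\ge1$. After $T$ steps,
\begin{equation}\label{hybrid}
\mathcal Q_{\mathbf a}^\delta\phi\le(C\delta^{-T})^T\{\mathcal P_{\mathbf a}\phi+T\tau(\delta)\}.
\end{equation}

\textbf{Step 3: conclusion.} Let $\mathbf a$ and $\mathbf b$ be the null and alternative patterns. Suppose that $\mathcal P_{\mathbf a}\phi_p\to0$ and $\mathcal P_{\mathbf b}(1-\phi_p)\to0$. As $\delta\to0$, $\tau(\delta)$ vanishes faster than any power of $\delta$. By \eqref{hybrid}, applied to $\phi_p$ and to $1-\phi_p$, we can let $\delta_p\to0$ so slowly that $\mathcal Q_{\mathbf a}^{\delta_p}\phi_p\to0$ and $\mathcal Q_{\mathbf b}^{\delta_p}\phi_p\to1$. Integrating out the $\rho_t$ gives tests based on $Y$ whose means tend to $0$ under $\mathcal H_{\mathbf a}$ and to $1$ under $\mathcal H_{\mathbf b}$. This contradicts Step 1. \qed

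\subsection{Proof of Theorem \ref{T:upper}}

Fix $m<t\le T-m$, and let $a=a(t)$ and $b=3-a$. We first show that
\begin{equation}\label{label}
\PP(L_t\ne a\mid X)\le Cg^\theta.
\end{equation}
Recall that $d=2n$ and $\nu=4d+q/4$. Condition on $X$, and put
\[
\Lambda=g^{-1/(d+\nu)},\qquad M=(\Lambda/N)^{1/8}.
\]
Then $\Lambda^{-q/8}=g^\theta$. If $M<1$, then $g\ge N^{-(d+\nu)}$ and \eqref{label} holds for a suitable $C$. So assume $M\ge1$.

\textbf{Step 1: a good event.} For $i=1,2$, let $Z_i$ be the $N\times d$ matrix whose rows are the $\zeta_s'$ of the training observations in regime $i$. Let $\mathcal G$ be the event on which:
\begin{itemize}
\item $|\zeta_s|\le M$ and $M^{-1}\le\xi_s\le M$, for $s=t$ and for all training indices $s$;
\item the smallest singular values of $Z_1$ and $Z_2$ are at least $M^{-1}$.
\end{itemize}
By Markov's inequality and Lemma \ref{L:norm}, the first condition fails with probability at most $CM^{-q}$. When it holds, $\|Z_i\|\le\sqrt NM$. Take a net of the unit sphere of $\mathbb R^d$ with mesh $(\sqrt NM^2)^{-1}$ and at most $(3\sqrt NM^2)^d$ points. If the first condition holds and the second fails, then $|Z_ix|\le2/M$ for some $i$ and some $x$ in the net. The $N$ coordinates of $Z_ix$ are independent with densities bounded by $K$. Hence
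\[
\PP(\mathcal G^c\mid X)\le CM^{-q}+2(3\sqrt NM^2)^d(4K/M)^N\le CM^{-q}\le Cg^\theta,
\]
where we used $N\ge q+2d$.

On $\mathcal G$, \eqref{white} gives
\begin{equation}\label{sandwich}
M^{-4}\Gamma_i\preceq S_i\preceq NM^4\Gamma_i,\qquad\Lambda^{-d}g_i\le\hat g_i\le\Lambda^dg_i,\qquad i=1,2.
\end{equation}
Since $g=\Lambda^{-(d+\nu)}$ and $\nu\ge2d$, the threshold satisfies $\Lambda\le\hat g^{-1/\nu}\le\Lambda^2$.

\textbf{Step 2: the case $\hat a=a$.} On $\mathcal G$ we have $w_t'S_a^{-1}w_t\le M^4|\zeta_t|^2/\xi_t^2\le M^8\le\Lambda$, so the label is correct.

\textbf{Step 3: the case $\hat a=b$.} By \eqref{sandwich}, this case can occur on $\mathcal G$ only if
\begin{equation}\label{gb}
g_b\le\Lambda^{2d}g,
\end{equation}
which is a condition on $X$ alone. A wrong label requires $w_t'S_b^{-1}w_t\le\Lambda^2$. By \eqref{white} and \eqref{sandwich}, this implies $\zeta_t'\Gamma_a^{1/2}\Gamma_b^{-1}\Gamma_a^{1/2}\zeta_t\le NM^6\Lambda^2\le\Lambda^3$. Also $|\zeta_t|^2\le\Lambda^3$. Thus $\zeta_t$ lies in the ellipsoid
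\[
\{x:\ x'(I_d+\Gamma_a^{1/2}\Gamma_b^{-1}\Gamma_a^{1/2})x\le2\Lambda^3\}.
\]
The matrix in this display depends only on $X$ and has determinant $1/g_b$. The ellipsoid therefore has volume $C\Lambda^{3d/2}g_b^{1/2}$. By the density bound and \eqref{gb}, its conditional probability is at most
\[
C\Lambda^{5d/2}g^{1/2}=C\Lambda^{2d-\nu/2}=C\Lambda^{-q/8}=Cg^\theta.
\]
This proves \eqref{label}. Since $\theta<q/(2q+2)$, Lemma \ref{L:g} yields $\PP(L_t\ne a(t))\le C\gamma_n^\theta$.

\textbf{Step 4: from labels to the date.} Suppose $t_0<T-m$, since otherwise $\hat t>t_0$ is impossible. Given the landmarks and the training observations, the indicators of a wrong label after $t_0$ are i.i.d. Their conditional mean $\delta$ satisfies $\E\delta\le C\gamma_n^\theta$. If $\hat t=t_0+j$ with $j\ge1$, then at least half of the first $j$ indicators equal one. The running averages form a nonnegative reverse martingale. By Doob's maximal inequality, the conditional probability that any of them reaches $1/2$ is at most $2\delta$. Hence $\PP(\hat t>t_0)\le C\gamma_n^\theta$. The event $\hat t<t_0$ is bounded in the same way. \qed

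\subsection{Proof of Theorem \ref{T:lower}}

The laws $\PP_t$ and $\PP_{t+1}$ differ only in the regime of $y_{t+1}$. Complete the other observations with independent columns to a matrix $X$ having $n$ columns from each regime. Under both laws, $X$ has the same distribution and is independent of $y_{t+1}$. The Gram matrix is a function of $X$ and $(X'y_{t+1},|y_{t+1}|)$. Given $X$, an invariant estimator thus defines a test between the measures $\mu_2$ and $\mu_1$ of Lemma \ref{L:dom}. By Lemmas \ref{L:dom}(b) and \ref{L:g}, the sum of its error probabilities is at least $c\,\E g^{1/2}\ge c'\gamma_n^{1/2}$. \qed

\subsection{Proof of Theorem \ref{T:iff}}

Lemma \ref{L:index} shows that (i) implies $\gamma_n\to0$ for every fixed $n\ge k$, and that (ii) implies $\omega_{2n}\to0$. Theorem \ref{T:upper} with $q=2$ then gives the last statement of the theorem.

Suppose (ii) holds, and take $N=4n+2$. Theorem \ref{T:upper} with $T=2m+1$ and $t=m$ gives (iii). By Theorem \ref{T:test}, the test that rejects when $\hat g\le\gamma_n^{1/2}$ gives (iv), with $T=2m$ and $t_0=m$. Conversely, (iii) implies $\gamma_T\to0$ by Theorem \ref{T:lower} with $n=T$, and (iv) implies $\gamma_T\to0$ by Theorem \ref{T:testlower}. \qed

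\subsection{Proof of Theorem \ref{T:tail}}

(a) Put $\tau_{ab}=\tr(R_aR_b)$. For $s\ne t$,
\[
v_s'v_t=z_s'R_{a(s)}^{1/2}R_{a(t)}^{1/2}z_t/(\xi_s\xi_t).
\]
By Lemmas \ref{L:multi} and \ref{L:norm} with $q=2$, the ratio $|v_s'v_t|/\tau_{a(s)a(t)}^{1/2}$ and its reciprocal are $O_P(1)$. Since $T$ is fixed, $A(t_0)$ and $B(t_0)$ have exact orders $(\tau_{11}/\tau_{12})^{1/2}$ and $(\tau_{22}/\tau_{12})^{1/2}$ in probability. As $\omega_1=\tau_{12}/(\tau_{11}+2\tau_{12}+\tau_{22})\to0$, their maximum tends to infinity in probability.

For any other candidate $t$, the indices $t$ and $t+1$ belong to the same regime and lie in $\{2,\ldots,T-1\}$. Therefore
\[
A(t)\le\frac{|v_t'v_1|}{|v_{t+1}'v_1|}=O_P(1),\qquad B(t)\le\frac{|v_{t+1}'v_T|}{|v_t'v_T|}=O_P(1).
\]

(b) Let $x_t$ be independent $N(0,R_2)$ vectors, and let $s_t$ be independent vectors of independent uniform signs. Take $y_t=s_t\circ x_t$ before the change and $y_t=x_t$ after it, where $\circ$ is the entrywise product. The pre-change vectors have covariance $I_p$. Given $s_t$, they are Gaussian with covariance at least $\kappa_0I_p$, which gives the density bound. For a unit vector $u$, the inequalities of Khintchine and Jensen give
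\[
\E|u'(s_t\circ x_t)|^q\le C_q\,\E\Big(\sum_iu_i^2x_{ti}^2\Big)^{q/2}\le C_q\,\E|x_{t1}|^q.
\]
So Assumption \ref{A1} holds. When $t_0=T-1$, multiply every observation entrywise by one further independent sign vector $s$. This does not affect the test. The vectors $s\circ s_1,\ldots,s\circ s_{T-1},s$ are independent and uniform, so the transformed sample has exactly the null distribution. \qed

\subsection{Proof of Proposition \ref{P:factor}}

(a) Let $\Pi$ project on $W$. Then $R$ is comparable to $I_p+\lambda\Pi$ in the positive semidefinite order. Since $D$ is monotone and homogeneous in each argument, we may take $G$ Gaussian with column covariances $I_p+\lambda\Pi_a$. It suffices to prove that, for each $P\in\{\Pi_1,\Pi_2,\Pi\}$ with rank $j$,
\begin{equation}\label{Dorder}
\E\det\{G'(I_p+\lambda P)G\}\asymp p^d\max(1,\lambda^2/p)^j.
\end{equation}
Each column covariance is at most $I_p+\lambda\Pi$. By \eqref{CB} and $1\le\lambda\le p$, the left side is at most
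\[
d!\,e_d\{(I_p+\lambda P)(I_p+\lambda\Pi)\}\le C\sum_{i\le j}\sum_{i'\le r-j}\lambda^{2i+i'}p^{d-i-i'}\le Cp^d\max(1,\lambda^2/p)^j.
\]
It is also at least $d!\binom pd\ge cp^d$.

It remains to prove the lower bound $c\lambda^{2j}p^{d-j}$. Choose an orthonormal basis whose first $j$ vectors span the range of $P$ and whose first $r$ vectors span $W$. The last $p-r$ rows of $G$ are then standard normal and independent of the others. Let $(G_1,G_2)$ be the first $j$ rows, split by regime. In the Cauchy--Binet expansion, keep the minors formed by these rows and $d-j$ of the last $p-r$ rows. They contribute
\[
(1+\lambda)^j\binom{p-r}{d-j}(d-j)!\ \E\det(G_1G_1'+G_2G_2').
\]
Now $G_1G_1'+G_2G_2'\succeq\frac12(G_1+G_2)(G_1+G_2)'$. The matrix $G_1+G_2$ has $n\ge j$ independent Gaussian columns with covariance at least $c\lambda I_j$. The last expectation is therefore at least $c\lambda^j$, which proves \eqref{Dorder}.

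(b) Let the columns of $X$ be an orthonormal basis of $W$. Given $(X'y,|y|)$, the component of $y$ in $W^\perp$ is uniform on the same sphere in both regimes. Hence $(X'y_{t+1},|y_{t+1}|)$ is sufficient for the pair $\PP_t,\PP_{t+1}$. By \eqref{factor}, Assumption \ref{A2} holds with $\ell=r+1$ for large $p$. Also $\det\Gamma_a\asymp\lambda^{r_a}$ and $\det\Gamma\asymp\lambda^r$, so $g\asymp\lambda^{-h}$. Lemma \ref{L:dom}(b) completes the proof. \qed

\end{document}
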